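# Laplacian Smoothing Costs at Most a Logarithm: Sharp Mixing of Fourier-Accelerated Langevin Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Laplacian smoothing, known in lattice field theory as Fourier acceleration, removes stiffness and gradient noise from Langevin samplers. On a grid of mesh $\varepsilon$, the existing analysis allows it to slow mixing by a factor $\varepsilon^{-2}$, which would cancel the gain. We determine the true price for a class of non-log-concave targets that contains the renormalized $\varphi^4$ fields and posteriors built on them. In every phase, and uniformly in the volume and the data, smoothing multiplies the autocorrelation time of every observable by at most a constant in two dimensions and by $O(\log(1/\varepsilon))$ in three, up to an additive constant. The logarithm is necessary. Throughout the high-temperature phase, the smoothed relaxation time is of order $1$ for $\varphi^4_2$ and of order $\log(1/\varepsilon)$ for $\varphi^4_3$. We also prove a logarithmic Sobolev inequality for the smoothed dynamics, and show that the discrete algorithm samples $\varphi^4_2$ in a number of iterations independent of the mesh and polynomial in the volume.

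## 1 Introduction

Given a field $\varphi$ on a $D$-dimensional grid of mesh $\varepsilon$, many problems in spatial statistics and physics require samples from $\pi\propto e^{-f}$, where

$$f(\varphi)=\tfrac12\langle\varphi,-\Delta\varphi\rangle+U(\varphi)$$

and $\Delta$ is the discrete Laplacian. Langevin dynamics (LD) and its stochastic gradient version (SGLD) are standard samplers. Since $\Delta$ has eigenvalues of order $\varepsilon^{-2}$, their step size must be $O(\varepsilon^2)$ even when $\pi$ is Gaussian.

Wang, Zou, Gu and Osher (2019), building on Osher et al. (2018), proposed Laplacian smoothing SGLD (LS-SGLD). It preconditions the dynamics by the inverse of $\mathbf A_\sigma=\mathbf I-\sigma\Delta$. Their bounds show a trade-off: the discretization error shrinks, while the mixing rate is multiplied by an undetermined constant $c_0\in[\|\mathbf A_\sigma\|^{-1},1]$. Their experiments showed almost no loss in mixing. Some structure is needed to explain this, because the worst case is attained when $f=\|\varphi\|^2/2$.

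The same dynamics was proposed for lattice fields by Batrouni et al. (1985). Here the smoothing matches the stiff part of the target, and it is ideal for the free field. For an interacting field in dimension two or three, however, renormalization makes $U$ a sum of double wells whose negative curvature diverges as $\varepsilon\to0$. This leaves the question: *how much mixing does Laplacian smoothing really cost on such targets?* In this paper we answer it with matching upper and lower bounds.

### 1.1 Our Contributions

- We prove that smoothing costs at most a constant factor for $D\le2$ and a factor $O(\log(1/\varepsilon))$ for $D=3$, observable by observable. The only hypothesis concerns the Hessian of $f$. No spectral gap, symmetry or weak coupling is assumed.
- We find the exact order of the smoothed relaxation time of $\varphi^4_2$ and $\varphi^4_3$ in the whole high-temperature phase. Thus $\varphi^4_2$ satisfies the Poincaré inequality of the free field, up to a constant, and $\varphi^4_3$ misses it by exactly one logarithm.
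- We derive a logarithmic Sobolev inequality and a total variation guarantee for LS-SGLD. For $\varphi^4_2$ on a given torus, the total cost is nearly linear in the number of grid points.

### 1.2 Additional Related Work

Bauerschmidt and Dagallier (2024) proved a uniform logarithmic Sobolev inequality for the unsmoothed $\varphi^4_2$ and $\varphi^4_3$ dynamics. It measures gradients in $L^2$, whereas smoothing requires the much smaller $H^{-1}$ norm. The closest result in that direction is due to Kunick and Tsatsoulis (2022). They obtained a Poincaré inequality for $\varphi^4_2$ with the $H^{-s}$ norm, $s<1$, for masses above a threshold depending on the torus. We reach the endpoint $s=1$, remove the restrictions to large mass and fixed volume, and treat $D=3$.

Christ and Wickenden (2018) studied Fourier acceleration of four-dimensional $\varphi^4$ theory in perturbation theory. They found no slowing down at any finite order, and noted that summing the series might restore it. Function-space samplers (Cotter et al., 2013) have mesh-independent spectral gaps for sufficiently regular changes of a Gaussian measure (Hairer, Stuart and Vollmer, 2014). The $\varphi^4_3$ measure is singular with respect to the free field; see Hairer, Kusuoka and Nagoji (2024), who, like us, exploit a divergent Wick polynomial. Kinetic Langevin dynamics, a different route to acceleration, is studied by Barashkov, Di Gesù and Laarne (2026).

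### 1.3 Organization

Section 2 describes the algorithms, Section 3 states the results, and Section 4 concludes. Appendix A derives the theorems from four lemmas, which are proved in Appendix B.

### 1.4 Notations

Let $\mathbb T=\varepsilon\mathbb Z^D/L\mathbb Z^D$, where $D\le3$, $\varepsilon\le1\le L$ and $L/\varepsilon$ is an even integer. Let $d=|\mathbb T|$ and

$$\ell=1\quad(D\le 2),\qquad \ell=\log(e/\varepsilon)\quad(D=3).$$

We write $\int u=\varepsilon^D\sum_xu_x$ and $\langle u,v\rangle=\int uv$. The norms $\|\cdot\|_r$ and $\|\cdot\|=\|\cdot\|_2$, convolutions, gradients and standard Gaussian vectors all use this normalization. In particular $\nabla_x=\varepsilon^{-D}\partial/\partial\varphi_x$. We put $\|u\|_{\mathbf M}^2=\langle u,\mathbf Mu\rangle$.

The spatial difference quotient is $\partial$, and $-\Delta=\partial^*\partial$ has Fourier symbol $\Lambda(p)\asymp|p|^2$. Let $G_m$ be the kernel of $(m-\Delta)^{-1}$, and set $G=G_1$ and $\mathbf A=\mathbf A_1$. Expectations are under $\pi$ unless the context specifies another law.

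## 2 Algorithms

### 2.1 Laplacian Smoothing Langevin Dynamics

The smoothed dynamics (LS-LD) is

$$dX_t=-\mathbf A_\sigma^{-1}\nabla f(X_t)\,dt+\sqrt2\,\mathbf A_\sigma^{-1/2}dB_t.$$

Wang et al. use the one-dimensional Laplacian in grid units, so their parameter corresponds to our $\sigma/\varepsilon^2$. The process is reversible for $\pi$, with Dirichlet form $\mathcal E_\sigma(F)=\mathbb E\|\nabla F\|^2_{\mathbf A_\sigma^{-1}}$. In stationarity, the autocorrelation time of a nonconstant $F\in L^2(\pi)$ is

$$\tau_\sigma(F)=\int_0^\infty\!\operatorname{Corr}(F(X_0),F(X_t))\,dt=\frac1{\operatorname{Var}F}\sup_{h\in C_c^\infty}\{2\operatorname{Cov}(F,h)-\mathcal E_\sigma(h)\}.\tag{1}$$

The relaxation time $t_\sigma=\sup_F\tau_\sigma(F)$ is the inverse spectral gap, that is, the best constant in $\operatorname{Var}F\le t_\sigma\mathcal E_\sigma(F)$.

### 2.2 Laplacian Smoothing SGLD

Given $\eta\in(0,1)$ and estimates $\mathbf g_k$ of $\nabla f(\varphi_k)$, we iterate

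$$\varphi_{k+1}=\varphi_k-\eta\mathbf A^{-1}\mathbf g_k+\sqrt{2\eta-\eta^2}\,\mathbf A^{-1/2}\boldsymbol\epsilon_k,\tag{2}$$

where each $\boldsymbol\epsilon_k$ is a fresh standard Gaussian vector. This is LS-SGLD at inverse temperature $(1-\eta/2)^{-1}$. As in Cotter et al. (2013), the noise level is chosen to make the scheme exact for the free field $N(0,\mathbf A^{-1})$. With the fast Fourier transform, a step costs one gradient estimate and $O(d\log d)$ operations.

## 3 Main Results

### 3.1 The Price of Smoothing for Non-log-concave Densities

**Assumption 1 (Wick convexity).** The function $f$ is smooth, $e^{-f}$ is integrable, and for some $\alpha,b\ge0$,

$$\nabla^2f(\varphi)=-\Delta+\operatorname{diag}(q(\varphi))+\mathbf R(\varphi),\qquad q_x(\varphi)\ge\alpha\big(\varphi_x^2-G(0)\big),\qquad\|\mathbf R(\varphi)\|_{\rm op}\le b,$$

where $q$ is continuous.

The permitted negative curvature is large: $G(0)$ grows like $\log(1/\varepsilon)$ for $D=2$ and like $1/\varepsilon$ for $D=3$. The main example is the renormalized $\varphi^4$ model with $\lambda>0$ and $\mu\in\mathbb R$:

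$$f(\varphi)=\tfrac12\|\partial\varphi\|^2+\int\Big(\frac\lambda4\varphi^4+\frac{\mu_\varepsilon}2\varphi^2\Big),\qquad \mu_\varepsilon=\mu-3\lambda G(0)+6\lambda^2\!\int G^3.\tag{3}$$

It satisfies Assumption 1 with $\alpha=3\lambda$ and $b=|\mu|$. So does every posterior with prior (3) and smooth log-concave likelihoods for the individual sites, with the same constants for all data. Any further term with bounded Hessian only increases $b$.

**Theorem 1.** There is an absolute constant $C_0$ such that, under Assumption 1, for all $\sigma\ge0$ and all nonconstant $F\in L^2(\pi)$,

$$\tau_0(F)\le\tau_\sigma(F)\le\big[1+C_0\sigma(1+b+\alpha^2\ell)\big]\,\tau_0(F)+2\sigma .$$

The same inequalities hold with $t_0,t_\sigma$ in place of $\tau_0(F),\tau_\sigma(F)$.

**Remark 1.** The table gives the orders of magnitude at $\sigma=1$. The factor $\gamma_2=d^{-1}\operatorname{tr}\mathbf A^{-1}$ is the noise reduction in the bounds of Wang et al. The fourth column is what the pointwise estimate $q\ge-\alpha G(0)$ would give.

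| $D$ | Noise factor $\gamma_2$ | Slowdown bound $\Vert\mathbf A\Vert$ | Slowdown from pointwise curvature | Slowdown in Theorem 1 |
|---|---|---|---|---|
| 2 | $\varepsilon^2\log(1/\varepsilon)$ | $\varepsilon^{-2}$ | $\log(1/\varepsilon)$ | $1$ |
| 3 | $\varepsilon^2$ | $\varepsilon^{-2}$ | $\varepsilon^{-1}$ | $\log(1/\varepsilon)$ |

The improvement comes from an uncertainty principle. Negative curvature requires $\varphi_x^2$ to fall below $G(0)$. Where the curvature is low, a Cramér–Rao inequality forces $\varphi_x$ to fluctuate by almost that amount.

### 3.2 Sharp Mixing Rates for the $\varphi^4$ Model

**Assumption 2 (Bounded susceptibility).** We have $D\in\{2,3\}$, $f$ is given by (3), and $\chi:=\int\mathbb E[\varphi_0\varphi_x]\,dx\le\bar\chi$.

For fixed $L$, this holds uniformly in $\varepsilon$ for all $\lambda$ and $\mu$. Uniformity in $L$ defines the high-temperature phase (Bauerschmidt and Dagallier, 2024, Section 1). The assumption cannot be dropped, since $t_\sigma\ge\chi$. Under it, $c$ and $C$ denote positive constants depending only on $(\lambda,\mu,\bar\chi)$.

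**Theorem 2.** Under Assumption 2, for all $0\le\sigma\le1$,

$$c\,(1+\sigma\ell)\le t_\sigma\le C\,(1+\sigma\ell).$$

**Remark 2.** For $D=2$ this says that $\operatorname{Var}F\le C\,\mathbb E\|\nabla F\|_{H^{-1}}^2$, uniformly in mesh and volume. For $D=3$ it shows that the logarithm in Theorem 1 is necessary at every nonzero coupling. The relaxation time then stays bounded exactly when $\sigma=O(1/\ell)$.

**Theorem 3.** Under Assumption 2, for all $F$ in the domain of $\mathcal E_1$,

$$\mathbb E[F^2\log F^2]-\mathbb E[F^2]\log\mathbb E[F^2]\le CL^D\ell^7\,\mathcal E_1(F).$$

Moreover, $D_{KL}(N(0,\mathbf A^{-1})\,\|\,\pi)\le CL^D\varepsilon^{2-D}$.

**Remark 3.** On a fixed torus, LS-LD started from the free field therefore reaches any fixed accuracy in relative entropy in time $O(1)$ for $D=2$ and $O(\ell^8)$ for $D=3$. We do not claim that the factor $L^D\ell^7$ is sharp.

### 3.3 Convergence Analysis of LS-SGLD

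**Theorem 4.** Let Assumption 2 hold. Suppose that $D_{KL}(\mathbb P(\varphi_0)\|\pi)\le H$, where $\mathbb P(\varphi_k)$ is the law of the $k$-th iterate, and that $\mathbb E\|\mathbf g_k-\nabla f(\varphi_k)\|_{\mathbf A^{-1}}^2\le\omega^2$ for all $k$. For $\delta\in(0,1)$ put $n=\lceil(H+1)/\delta\rceil$. There are a step size $\eta$ and a number of steps

$$K\le Cn^7\ell^4L^D\varepsilon^{2-D}\delta^{-2}$$

such that the output of (2) satisfies $\|\mathbb P(\varphi_K)-\pi\|_{TV}\le3\delta+C\omega\sqrt{n\ell}$.

**Remark 4.** For $D=2$ and a free-field start, $K=O(L^{16}\delta^{-9})$ for every mesh. We have not optimized these exponents. For $D=3$ and a start of bounded relative entropy, the mesh dependence is $\varepsilon^{-1}\ell^4$. Gradient noise enters only through its $H^{-1}$ norm. For unbiased estimates with covariance at most $s^2\mathbf I$, one can take $\omega^2=\gamma_2ds^2$ in place of $ds^2$.

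## 4 Conclusions

For Wick-convex lattice targets, Laplacian smoothing reduces noise by a power of the mesh and slows mixing by at most one logarithm. For the $\varphi^4$ model this logarithm is absent in two dimensions and present in three. We leave open a volume-uniform version of Theorem 3, and an integrator that needs only polylogarithmically many steps when $D=3$.

## A Proof of Main Theory

For a vector field $u:\mathbb R^{\mathbb T}\to\mathbb R^{\mathbb T}$, define

$$\mathcal N(u)=\mathbb E\|u\|^2,\quad\mathcal K(u)=\mathbb E\|\partial u\|^2,\quad\mathcal D(u)=\mathbb E\!\int\!\|\nabla u_x\|^2dx,\quad\mathcal P(u)=\mathbb E\!\int\! q_xu_x^2\,dx.$$

Let $\nabla^*u=\langle\nabla f,u\rangle-\int\nabla_xu_x\,dx$. For $u\in C_c^\infty$, integration by parts gives $\mathbb E[F\,\nabla^*u]=\mathbb E\langle\nabla F,u\rangle$ and

$$\mathbb E(\nabla^*u)^2=\mathbb E\langle u,\nabla^2f\,u\rangle+\mathbb E\iint\nabla_xu_y\nabla_yu_x\le\mathbb E\langle u,\nabla^2f\,u\rangle+\mathcal D(u).\tag{4}$$

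Equality holds when $u$ is a gradient. For the model (3), these formulas also hold for constant $u$ and polynomial $F$.

### A.1 Proof of Theorem 1

The following lemma is the core of the paper. The duality argument that turns it into Theorem 1 follows Helffer and Sjöstrand (1994).

**Lemma 1.** Under Assumption 1, every $C_c^\infty$ vector field satisfies

$$\mathcal D(u)+\tfrac12\mathcal K(u)+\mathcal P(u)\ge-(1+b+C\alpha^2\ell)\,\mathcal N(u),$$

where $C$ is an absolute constant.

*Proof of Theorem 1.* The first inequality follows from (1) and $\mathcal E_\sigma\le\mathcal E_0$.

Let $\mathcal L=\nabla^*\nabla$ and $\Theta=C_0(1+b+\alpha^2\ell)$. For $w\in C_c^\infty$, Lemma 1 and the equality case of (4) give

$$\mathcal K(\nabla w)\le2\,\mathbb E(\mathcal Lw)^2+\Theta\,\mathbb E[w\mathcal Lw].$$

Since $\mathbb E[h\mathcal Lw]=\mathbb E\langle\nabla h,\nabla w\rangle$, every $h\in C_c^\infty$ satisfies

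$$2\,\mathbb E[h\mathcal Lw]-\mathcal E_\sigma(h)\le\mathbb E\|\nabla w\|^2_{\mathbf A_\sigma}\le(1+\sigma\Theta)\,\mathbb E[w\mathcal Lw]+2\sigma\,\mathbb E(\mathcal Lw)^2.$$

The operator $\mathcal L$ is essentially self-adjoint on $C_c^\infty$ (Bakry, Gentil and Ledoux, 2014, Section 3.2). The inequality between the outer terms therefore extends to all $w$ in its domain.

Let $F$ be centered with $\tau_0(F)<\infty$, and take $w=(\mathcal L+s)^{-1}F$. The kernel of $\mathcal L$ consists of the constants. As $s\downarrow0$, we thus have $\mathcal Lw\to F$ in $L^2$ and $\mathbb E[w\mathcal Lw]\to\tau_0(F)\operatorname{Var}F$. Taking the supremum over $h$ completes the proof. ∎

### A.2 Proof of Theorem 2

Assumption 2 holds for the rest of Appendix A. Here we take $q=3\lambda\varphi^2+\mu_\varepsilon$, so that $\nabla^2f=-\Delta+\operatorname{diag}(q)$. Put $\bar q=\mathbb Eq_0$ and $S(x)=\mathbb E[\varphi_0\varphi_x]$. We use the following published results, where BD stands for Bauerschmidt and Dagallier (2024).

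- **(F1)** $t_0\le C$. This follows from the logarithmic Sobolev inequality of BD, Theorem 1.1(i).
- **(F2)** If $\chi_s$ is the susceptibility with $\mu$ replaced by $\mu+s$, then $\int_{s_0}^\infty|\chi_s-(1+s)^{-1}|\,ds\le C$ for some $s_0=s_0(\lambda,\mu)$ (BD, Proposition 4.1, with $t=1/s$).
- **(F3)** The Griffiths and Lebowitz inequalities: $S\ge0$, $\chi_s\le\chi$ for $s\ge0$, and $\operatorname{Cov}(\varphi_0^2,\varphi_x^2)\le2S(x)^2$ (Simon, 1974).
- **(F4)** The infrared bound: $\hat S(p)\le1/\Lambda(p)$ for $p\neq0$ (Fröhlich, Simon and Spencer, 1976).
- **(F5)** The skeleton inequalities of Brydges, Fröhlich and Sokal (1983), as stated in BD, Proposition 4.3, and summed over $x$:
$$0\le\chi^{-1}+6\lambda^2\!\int S^3-\bar q\le54\lambda^3\!\int S\,(S^2*S^2).$$

We also use the standard free-field estimates

$$\int G^2+\int G\,(G^2*G^2)\le C,\qquad\int G^3\le C\ell,\qquad\int G^4\le C\varepsilon^{2-D}.\tag{5}$$

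**Lemma 2.** We have $\hat S\le C\hat G$, $\int GS^2\le C\ell$, $\chi\ge c$ and $0<\bar q\le C\ell$. If $D=3$, then also $\bar q\ge c\ell-C$.

*Proof of Theorem 2.* The upper bound follows from Theorem 1 and (F1). Testing with $M=\int\varphi$ gives $t_\sigma\ge\chi\ge c$, which proves the lower bound whenever $\ell$ is bounded.

Now let $D=3$, $\sigma>0$ and $\ell$ be large. Test with the Wick cube

$$F=\lambda\int\big(\varphi^3-3S(0)\varphi\big)=\nabla^*\mathbf 1-\bar qM.$$

We have $\mathbb E(\nabla^*\mathbf 1)^2=L^3\bar q$, $\mathbb E[M\,\nabla^*\mathbf 1]=L^3$ and $\mathbb EM^2=L^3\chi$. By Lemma 2,

$$\operatorname{Var}F=L^3\bar q\,(\bar q\chi-1)\ge cL^3\ell^2.$$

On the other hand, $\nabla F=3\lambda(\varphi^2-S(0))$ and $\mathbf A_\sigma\succeq\sigma\mathbf A$. Since $G\ge0$, (F3) gives

$$\mathcal E_\sigma(F)\le18\lambda^2\sigma^{-1}L^3\int GS^2\le CL^3\ell/\sigma.$$

Hence $t_\sigma\ge c\sigma\ell$. ∎

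### A.3 Proof of Theorem 3

For $\theta\in\mathbb R^{\mathbb T}$, let

$$[\theta]^2=\|\mathbf A^{-1/2}\operatorname{diag}(\theta)\mathbf A^{-1/2}\|^2_{HS}=\langle\theta,G^2*\theta\rangle.$$

**Lemma 3.** For all $n\ge2$ and all $\theta$,

$$\|\langle\theta,\varphi\rangle\|_{L^n(\pi)}\le Cn\sqrt\ell\,\|\theta\|_{\mathbf A^{-1}},\qquad\|\langle\theta,\varphi^2-S(0)\rangle\|_{L^n(\pi)}\le Cn^2\ell\,[\theta].$$

**Lemma 4.** There is a function $W\ge0$ with $\mathbb EW\le CL^D\ell^6$ such that, for all $\varphi$ and $v$,

$$f(\varphi)-f(\varphi+v)+\langle\nabla f(\varphi+v),v\rangle\ge\tfrac14\|v\|_{\mathbf A}^2-W(\varphi).$$

*Proof of Theorem 3.* We use the transport argument of Cordero-Erausquin (2002). Let $F\in C_c^\infty$ satisfy $\mathbb EF^2=1$, and put $\nu=F^2\pi$. Let $(X,Y)$ be the optimal quadratic coupling of $(\nu,\pi)$, and put $v=X-Y$. Displacement convexity of entropy (Ambrosio, Gigli and Savaré, 2008, Section 10.4) states that the Lebesgue densities satisfy

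$$\mathbb E\log\nu(X)-\mathbb E\log\pi(Y)\le\mathbb E\langle\nabla\log\nu(X),v\rangle.$$

Add $\mathbb E[f(X)-f(Y)]$ to both sides and apply Lemma 4 with $\varphi=Y$. This gives

$$D_{KL}(\nu\|\pi)\le\mathbb E\Big[\langle\nabla\log F^2(X),v\rangle-\tfrac14\|v\|^2_{\mathbf A}+W(Y)\Big]\le4\mathcal E_1(F)+CL^D\ell^6.\tag{6}$$

By density, (6) extends to the domain of $\mathcal E_1$. Write $\operatorname{Ent}(F^2)$ for the left side of Theorem 3. Rothaus' lemma (Bakry, Gentil and Ledoux, 2014, Lemma 5.1.4) states that

$$\operatorname{Ent}(F^2)\le\operatorname{Ent}((F-\mathbb EF)^2)+2\operatorname{Var}F.$$

By (6) and homogeneity, the right side is at most $4\mathcal E_1(F)+CL^D\ell^6\operatorname{Var}F$. Theorem 2 now gives the first claim.

For $\nu=N(0,\mathbf A^{-1})$ we have

$$\nabla\log(\nu/\pi)=\lambda\big(\varphi^3-3G(0)\varphi\big)+\Big(\mu-1+6\lambda^2\!\int G^3\Big)\varphi.$$

By Wick's formula, its mean squared $\mathbf A^{-1}$-norm under $\nu$ is at most $CL^D(\int G^4+\ell^2\int G^2)$. Since $\ell^6\le C\varepsilon^{2-D}$, the second claim follows from (5) and (6). ∎

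### A.4 Proof of Theorem 4

Let $X$ be LS-LD with $\sigma=1$, started from $\nu_0=\mathbb P(\varphi_0)$. Put $T=2nt_1\le Cn\ell$, $h=T/K$ and $\eta=1-e^{-h}$. The path law of $X$ has relative entropy at most $H$ with respect to the stationary path law. By the entropy inequality,

$$\mathbb P_\pi(E)\le e^{-n}\quad\Longrightarrow\quad\mathbb P_{\nu_0}(E)\le(H+\log2)/n\le\delta.\tag{7}$$

*Mixing.* By (7), the set where $d\nu_0/d\pi>e^n$ has $\nu_0$-mass at most $\delta$. The rest of the density has $L^2(\pi)$-norm at most $e^{n/2}$. Hence

$$\|\mathbb P(X_T)-\pi\|_{TV}\le\delta+\tfrac12e^{n/2-T/t_1}\le\tfrac32\delta.$$

*Discretization.* We use a Girsanov comparison, as in Dalalyan (2017). Put $J(\varphi)=\mathbf A^{-1/2}(\nabla f(\varphi)-\mathbf A\varphi)$, so that

$$dX_t=-X_t\,dt-\mathbf A^{-1/2}J(X_t)\,dt+\sqrt2\,\mathbf A^{-1/2}dB_t.$$

Freezing $J$ on intervals of length $h$ gives exactly (2) with full gradients. Define

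$$I_t=\int_0^t\|J(X_s)-J(X_{h\lfloor s/h\rfloor})\|^2ds.$$

Consider the process that follows LS-LD until $I_t$ reaches $\delta^2$ and follows the frozen equation afterwards. By Girsanov's theorem, its relative entropy with respect to the frozen process is at most $\delta^2/4$. By Pinsker's inequality, the discretization error in total variation is at most $\mathbb P_{\nu_0}(I_T\ge\delta^2)+\delta/2$.

We estimate $I_T$ in stationarity. By reversibility, $J(X_s)-J(X_0)$ is half the difference of a forward and a backward martingale (Lyons and Zheng, 1988). Each has total quadratic variation $2\int_0^s\Gamma(X_r)\,dr$, where $\Gamma=[q-1]^2$. The Burkholder–Davis–Gundy inequality in $L^{2n}$, whose constant for continuous Hilbert-valued martingales is $O(\sqrt n)$, gives

$$\|I_T\|_{L^n}\le CThn\,\|\Gamma\|_{L^n(\pi)}.$$

Let $(e_j)$ be a real orthonormal eigenbasis for convolution with $G^2$. Its eigenvalues are $[e_j]^2$, and $\sum_j[e_j]^4=L^D\int G^4$. We have

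$$\Gamma\le2(\bar q-1)^2L^D\!\int G^2+18\lambda^2\sum_j[e_j]^2\langle e_j,\varphi^2-S(0)\rangle^2.$$

Lemmas 2 and 3 and (5) therefore give $\|\Gamma\|_{L^n}\le Cn^4\ell^2L^D\varepsilon^{2-D}$. Choose $K=\lceil C'n^7\ell^4L^D\varepsilon^{2-D}\delta^{-2}\rceil$ with $C'$ large, so that $\|I_T\|_{L^n}\le\delta^2/e$. Markov's inequality and (7) then give $\mathbb P_{\nu_0}(I_T\ge\delta^2)\le\delta$.

*Stochastic gradients.* By the chain rule and convexity, the chain (2) has relative entropy at most

$$\frac{K\eta^2\omega^2}{2(2\eta-\eta^2)}\le\frac{T\omega^2}2$$

with respect to the full-gradient chain. This adds at most $\omega\sqrt T/2$ in total variation. Summing the three errors proves the theorem. ∎

## B Proof of Lemmas in Appendix A

### B.1 Proof of Lemma 1

All constants $C$ in this proof are absolute. Let $\kappa\ge0$ be the least number such that

$$\mathcal D(u)+\tfrac12\mathcal K(u)+\mathcal P(u)\ge-\kappa\,\mathcal N(u)\quad\text{for all }u\in C_c^\infty.\tag{8}$$

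It is finite, since $\kappa\le\alpha G(0)$. We show that (8) implies a better bound of the same form.

It suffices to treat fields $u_x=\psi\tilde u_x$, where $\psi\ge0$ is a $C_c^\infty$ scalar function and each $\tilde u_x$ is smooth and strictly positive. Indeed, given $u^0$, take a cutoff $\psi$ equal to $1$ near its support, and put $\tilde u_x=((u^0_x)^2+s^2)^{1/2}$. As $s\to0$, $\mathcal N$ and $\mathcal P$ converge to their values at $u^0$, and the upper limits of $\mathcal D$ and $\mathcal K$ do not exceed theirs.

Fix such a field with $\mathcal N(u)=1$. We may assume $\mathcal P(u)\le0$, since otherwise the left side of (8) is positive. Write $\mathcal D=\mathcal D(u)$, $\mathcal K=\mathcal K(u)$ and

$$m=1+b+\kappa+\mathcal D+\mathcal K.$$

We will prove the uncertainty principle

$$\mathbb E\int u_x^2\varphi_x^2\,dx\ge G(0)-C\sqrt{\ell m}.\tag{9}$$

Given (9), Assumption 1 yields $\mathcal P(u)\ge-C\alpha\sqrt{\ell m}\ge-m/2-C\alpha^2\ell$. The left side of (8) is then at least $-(1+b+\kappa)/2-C\alpha^2\ell$. By minimality, $\kappa\le(1+b+\kappa)/2+C\alpha^2\ell$, which is the lemma.

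**Step 1: test fields.** Since $q$ has no upper bound, the test fields must be small wherever $u$ is small. Define

$$\rho_{xy}=\frac{2\tilde u_x\tilde u_y}{\tilde u_x^2+\tilde u_y^2}\in(0,1],\qquad a_{xy}=u_x\rho_{xy}=a(u_x,u_y),\qquad a(s,t)=\frac{2s^2t}{s^2+t^2}.$$

Note that $\rho_{xx}=1$. Also let $\tilde a(s,t)=t\,\big(5-4s^4/(s^2+t^2)^2\big)^{1/2}$, so that $a^2+\tilde a^2=5t^2$. Both $a$ and $\tilde a$ are homogeneous of degree one and smooth away from the origin, hence globally Lipschitz. Since $u_x\nabla\rho_{xy}=\nabla a_{xy}-\rho_{xy}\nabla u_x$,

$$\|\nabla a_{xy}\|+\|u_x\nabla\rho_{xy}\|\le C\big(\|\nabla u_x\|+\|\nabla u_y\|\big).\tag{10}$$

For a deterministic kernel $\theta$ and a site $x$, define a vector field and two random variables by

$$v^{x,\theta}_y=\theta(x-y)\rho_{xy},\qquad z^\theta_x=\nabla^*(u_xv^{x,\theta}),\qquad\zeta^\theta_x=\langle v^{x,\theta},\nabla u_x\rangle.$$

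By Cauchy–Schwarz, $\mathbb E\int(\zeta_x^\theta)^2dx\le\|\theta\|^2\mathcal D$.

**Step 2: their cost.** We claim that

$$\mathbb E\!\int(z_x^\theta)^2dx\le C\big(\|\partial\theta\|^2+m\|\theta\|^2\big),\qquad\mathbb E\!\int(z_x^{G_m})^2dx\le G_m(0)+Cm\|G_m\|^2.\tag{11}$$

Apply (4) to the field $\xi^x_y=\theta(x-y)a_{xy}$ and integrate over $x$. By (10), the derivative term is at most $C\|\theta\|^2\mathcal D$. The term containing $\mathbf R$ is at most $b\|\theta\|^2$.

For the term containing $q$, fix a shift $r\in\mathbb T$ and put $w_y=\tilde a(u_{y+r},u_y)$. This is a $C_c^\infty$ field with $\mathcal N(w)\le5$, $\mathcal D(w)\le C\mathcal D$ and $\mathcal K(w)\le C\mathcal K$. Applying (8) to $w$ gives

$$\mathbb E\int q_y\,a_{y+r,y}^2\,dy=5\mathcal P(u)-\mathcal P(w)\le Cm.$$

Integrating against $\theta(r)^2dr$ bounds this term by $Cm\|\theta\|^2$.

It remains to bound $\mathbb E\int\|\partial\xi^x\|^2dx$. We have $|a_{xy}|\le u_x$ and $|a_{xy}-a_{xy'}|\le C|u_y-u_{y'}|$. The product rule therefore gives the bound $2\|\partial\theta\|^2+C\|\theta\|^2\mathcal K$, which proves the first claim.

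The second claim needs the exact leading coefficient. On each edge, use the identity for real numbers

$$(\theta a-\theta'a')^2=(\theta-\theta')(\theta a^2-\theta'a'^2)+\theta\theta'(a-a')^2.$$

For $\theta=G_m$, the first terms on the right contribute

$$\big\langle-\Delta G_m(x-\cdot),\,G_m(x-\cdot)\,a_{x\cdot}^2\big\rangle=G_m(0)u_x^2-m\|\xi^x\|^2\le G_m(0)u_x^2$$

to $\|\partial\xi^x\|^2$. After taking $\mathbb E\int dx$, the second terms contribute at most $C\|G_m\|^2\mathcal K$. This proves (11).

**Step 3: a Cramér–Rao inequality.** Take $\theta=G_m$ and omit it from the notation. Since $\rho_{xx}=1$, integration by parts gives

$$\mathbb E[u_x\varphi_xz_x]=G_m(0)\,\mathbb Eu_x^2+\mathbb E[u_x\varphi_x\zeta_x].$$

Expanding $\mathbb E(u_x\varphi_x-z_x+\zeta_x)^2\ge0$, we obtain

$$\mathbb E[u_x^2\varphi_x^2]\ge2G_m(0)\,\mathbb Eu_x^2-\mathbb E(z_x-\zeta_x)^2.$$

Define the bilinear form $\mathcal B(\theta,\theta')=\mathbb E\int z_x^\theta\zeta_x^{\theta'}dx$. Integrating over $x$ and using (11) gives

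$$\mathbb E\int u_x^2\varphi_x^2\,dx\ge G_m(0)-Cm\|G_m\|^2-2|\mathcal B(G_m,G_m)|.\tag{12}$$

**Step 4: $\mathcal B$ is almost symmetric.** For fixed $x$, let $V$ and $V'$ denote differentiation along $v^{x,\theta}$ and $v^{x,\theta'}$. Then $\mathbb E[z_x^\theta\zeta_x^{\theta'}]=\mathbb E[u_x\,VV'u_x]$. Second derivatives cancel in the commutator:

$$(VV'-V'V)u_x=\int\big(\theta'(x-y)\,V\rho_{xy}-\theta(x-y)\,V'\rho_{xy}\big)\nabla_yu_x\,dy.$$

By (10), $|u_xV\rho_{xy}|\le C\|\theta\|(\|\nabla u_x\|+\|\nabla u_y\|)$, and similarly for $V'$. Cauchy–Schwarz in $(\varphi,x,y)$ gives

$$|\mathcal B(\theta,\theta')-\mathcal B(\theta',\theta)|\le C\|\theta\|\|\theta'\|\,\mathcal D.\tag{13}$$

**Step 5: summing over frequencies.** For $j\ge0$ put $r_j=2^j\sqrt m$. Let $\theta_j$ be the part of $G_m$ with frequencies $r_j^2\le m+\Lambda(p)<4r_j^2$, omitting empty shells. There are at most $C\log(e/\varepsilon)$ shells, and shell $j$ contains at most $C(Lr_j)^D$ frequencies. With $\vartheta_j=\theta_j+2\sum_{i<j}\theta_i$, it follows that

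$$\|\theta_j\|^2\le Cr_j^{D-4},\qquad\sum_j\|\theta_j\|\le Cm^{-1/4},\qquad\|\partial\vartheta_j\|^2+m\|\vartheta_j\|^2\le Cr_j.$$

In particular, $\sum_jr_j\|\theta_j\|^2\le C\sum_jr_j^{D-3}\le C\ell$. This sum is the only source of the logarithm.

The functions $\theta_j(x-\cdot)$ are orthogonal. Bessel's inequality, applied to $y\mapsto\rho_{xy}\nabla_yu_x$, gives

$$\sum_j\|\theta_j\|^{-2}\,\mathbb E\int(\zeta_x^{\theta_j})^2dx\le\mathcal D.$$

Expand $\mathcal B(G_m,G_m)=\sum_{i,j}\mathcal B(\theta_i,\theta_j)$, and use (13) to move the lower frequency into the first argument. The first bound in (11) and Cauchy–Schwarz then give

$$|\mathcal B(G_m,G_m)|\le\sum_j|\mathcal B(\vartheta_j,\theta_j)|+\frac{C\mathcal D}{\sqrt m}\le C\Big(\sum_jr_j\|\theta_j\|^2\Big)^{1/2}\sqrt{\mathcal D}+C\sqrt m\le C\sqrt{\ell m}.$$

The same frequency count gives $\|G_s\|^2\le Cs^{-1/2}$ for all $s\ge1$. Hence $m\|G_m\|^2\le C\sqrt m$ and

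$$G(0)-G_m(0)=\int_1^m\|G_s\|^2ds\le C\sqrt m.$$

Substituting these bounds into (12) proves (9). ∎

### B.2 Proof of Lemma 2

Since $S\ge0$, we have $0\le\hat S\le\bar\chi$. Together with (F4), this gives $\hat S\le(1+\bar\chi)\hat G$. The integrals $\int GS^2$, $\int S^3$ and $\int S(S^2*S^2)$ are sums of products of Fourier coefficients. By (5), the first two are at most $C\ell$ and the third is at most $C$.

By (F2) and (F3), for every $s_1>s_0$,

$$(s_1-s_0)\chi\ge\log\frac{1+s_1}{1+s_0}-C.$$

Taking $s_1$ to be a large constant gives $\chi\ge c$. Now (F5) implies $|\bar q-6\lambda^2\int S^3|\le C$, so $\bar q\le C\ell$.

Let $\theta$ be a real unit eigenvector of $-\Delta$ with frequency $\pm p$. Then $\mathbb E[\langle\theta,\varphi\rangle\nabla^*\theta]=1$. Cauchy–Schwarz and (4) give $\hat S(p)(\Lambda(p)+\bar q)\ge1$. Thus $\bar q>0$ and $\hat S(p)\ge(\Lambda(p)+C\ell)^{-1}$.

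For $D=3$ we have

$$\int S^3=L^{-6}\sum_{p,p'}\hat S(p)\hat S(p')\hat S(p+p').$$

For each dyadic $r\in[C\sqrt\ell,1/\varepsilon]$, the terms with $|p|,|p'|\in[r,2r)$ contribute at least $c$. There are at least $c\ell-C$ such values of $r$, so $\bar q\ge c\ell-C$. ∎

### B.3 Proof of Lemma 3

Put $Y=\mathbf A^{1/2}\varphi$. By Theorem 2, its law satisfies the ordinary Poincaré inequality with constant $C\ell$. Such an inequality implies

$$\|F-\mathbb EF\|_{L^n}\le Cn\sqrt\ell\,\big\|\|\nabla_YF\|\big\|_{L^n}\qquad(n\ge2)\tag{14}$$

(Milman, 2009, Proposition 2.5). Applied to a linear function, this proves the first bound.

For the second, let $\mathbf M=\mathbf A^{-1/2}\operatorname{diag}(\theta)\mathbf A^{-1/2}$. Then $\langle\theta,\varphi^2\rangle=\langle Y,\mathbf MY\rangle$ has gradient $2\mathbf MY$. Lemma 2 gives $\operatorname{Cov}Y\preceq C\mathbf I$, so $\mathbb E\|\mathbf MY\|\le C[\theta]$. The function $\|\mathbf MY\|$ is $[\theta]$-Lipschitz, so by (14) its $L^n$ norm is at most $Cn\sqrt\ell\,[\theta]$. A second application of (14) completes the proof. ∎

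### B.4 Proof of Lemma 4

The estimates are in the style of Barashkov and Gubinelli (2020). The left side of the lemma equals

$$\int_0^1t\,\langle v,\nabla^2f(\varphi+tv)v\rangle\,dt=\tfrac12\|\partial v\|^2+\tfrac{3\lambda}4\|v\|_4^4+\tfrac{\bar q}2\|v\|^2+\tfrac{3\lambda}2\langle\varphi^2-S(0),v^2\rangle+2\lambda\langle\varphi,v^3\rangle.$$

Since $\bar q>0$, we only need to control the last two terms.

*The quadratic term.* Put $Z=G*(\varphi^2-S(0))$. Then

$$|\langle\varphi^2-S(0),v^2\rangle|=|\langle Z,\mathbf Av^2\rangle|\le\|Z\|\|v\|_4^2+C\|\partial Z\|_4\|v\|_4\|\partial v\|.$$

For $\theta=G$ or $\theta=\partial_iG$ we have $|\hat\theta|^2\le\hat G$, so $[\theta]^2\le\int G^3\le C\ell$. Lemma 3 gives $\mathbb E\|Z\|^2+\mathbb E\|\partial Z\|_4^4\le CL^D\ell^6$.

*The cubic term.* With $P_t=e^{t\Delta}$,

$$\langle\varphi,v^3\rangle=\langle P_2\varphi,v^3\rangle-2\int_0^1\langle P_t\varphi,\Delta P_tv^3\rangle\,dt.$$

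The heat kernel bound $\|\partial P_t\|_{L^r\to L^r}\le Ct^{-1/2}$ gives

$$\|\Delta P_tv^3\|_{4/3}\le Ct^{-1}\|v\|_4^3,\qquad\|\Delta P_tv^3\|_1\le Ct^{-1/2}\|v\|_4^2\|\partial v\|.$$

Interpolating with weights $1/3$ and $2/3$ bounds the $L^{12/11}$ norm. Hence

$$|\langle\varphi,v^3\rangle|\le\|P_2\varphi\|_4\|v\|_4^3+C\,\Xi\,\|v\|_4^{7/3}\|\partial v\|^{2/3},\qquad\Xi=\int_0^1t^{-2/3}\|P_t\varphi\|_{12}\,dt.$$

For $t\le2$ we have $L^{-D}\sum_pe^{-2t\Lambda(p)}\hat G(p)\le Ct^{-1/2}$. By Lemma 3, $\|(P_t\varphi)_x\|_{L^{12}(\pi)}\le C\sqrt\ell\,t^{-1/4}$. Since $2/3+1/4<1$, Minkowski's inequality gives $\mathbb E\,\Xi^{12}+\mathbb E\|P_2\varphi\|_4^4\le CL^D\ell^6$.

Finally, $\|v\|^2\le L^{D/2}\|v\|_4^2$. By Young's inequality, the absolute values of the quadratic and cubic terms, together with $\frac14\|v\|^2$, sum to at most $\frac14\|\partial v\|^2+\frac{3\lambda}4\|v\|_4^4+W$, where

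$$W=C\big(L^D+\|Z\|^2+\|\partial Z\|_4^4+\|P_2\varphi\|_4^4+\Xi^{12}\big).$$

The bounds above give $\mathbb EW\le CL^D\ell^6$. ∎
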